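# PivotHedge: Maximising a Maximum Online Beyond the Greedy Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner selects $k$ out of $n$ actions on each trial and earns the largest of their rewards. MaxHedge guarantees a fraction $1-1/e-\Theta(k^{-1/2})$ of the profit of the best fixed selection. The best ratio previously known, even offline, is $1-1/e+\Theta(1/k+k/n)$, which can be as low as $1-1/e+\Theta(n^{-1/2})$. We give a polynomial-time online algorithm with $\sqrt T$ regret and ratio $1-1/e+\tilde\Omega(n^{-2/5})$ for every $k$. When $n\le k^C$ for a fixed integer $C$, the ratio is $1-1/e+\tilde\Omega(k^{-1+2/(3^C-1)})$. The same ratios follow for offline Maximum Coverage. Thus the second-order term $1/k$ of the greedy algorithm can be improved by a polynomial factor whenever the number of sets is polynomial in $k$. We also show that neither the method of MaxHedge nor any algorithm for general submodular functions gets past $\tilde O(n^{-1/2})$, and we prove a barrier at $n^{-1/4}$ for low-degree tests.

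## 1 Introduction

Pasteris, Vitale, Chan, Wang and Herbster [1] study a learner that selects a set of actions within an energy budget, receives the maximum of their rewards and pays the sum of their costs. Their algorithm, MaxHedge, competes with a discounted profit of the best fixed set. We ask how large the discount factor can be for a polynomial-time learner.

We consider zero costs and equal energies $1/k$. This is the Knapsack Median case of [1] with equal fees, and its offline version contains Maximum Coverage. Here MaxHedge has discount $1-\exp(-(1-k^{-1/2})^2)$. No constant above $1-1/e$ is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [4], so the quantity of interest is the *advantage*: the amount by which the discount exceeds $1-1/e$.

The greedy algorithm has advantage $\Theta(1/k)$ [2]. Enumerating $g$ actions first raises this to $\Theta(g/k)$, in time $n^{O(g)}$ [3]. For $n\ge k^2$ we know of no better result. Our algorithm, PivotHedge, obtains in polynomial time what this enumeration obtains with $g=k^{\Omega(1)}$. Up to logarithmic factors, the advantages are as follows.

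| | $n=k^2$ | $n=k^3$ | $n=k^C$, $C\ge2$ | worst $k$ for given $n$ |
|---|---|---|---|---|
| Previous, offline | $k^{-1}$ | $k^{-1}$ | $k^{-1}$ | $n^{-1/2}$ |
| PivotHedge, online | $k^{-3/4}$ | $k^{-12/13}$ | $k^{-1+2/(3^C-1)}$ | $n^{-2/5}$ |

MaxHedge keeps one weight per action. PivotHedge keeps one weight per short tuple of actions, and triples suffice for the bound $n^{-2/5}$. It conditions these weights on a few random actions, called *pivots*.

If the conditional weights are concentrated, ordinary rounding already does well. Otherwise we find a stage at which further pivots reveal little. We then draw half of the selection independently, and let each drawn action slightly tilt the distribution of the second half. The tilts approximate the effect of conditioning on $k/2$ actions, and they make the two halves less redundant.

### 1.1 Related Work

The ratio $1-(1-1/k)^k$ is due to Cornuéjols, Fisher and Nemhauser [2]. Nemhauser and Wolsey [3] showed that enumeration followed by greedy is optimal for submodular functions given by a value oracle. Filmus, Schwartz and Smal [6] give the ratio $1-(1-k/n)^{n/k}$, whose advantage is $\Theta(k/n)$. They also separate coverage from general submodular functions at $k=n/2$. Our result gives a separation at $k=\sqrt n$. The hardness results of Feige [4] and Manurangsi [5] concern a constant advantage.

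Online, Streeter and Golovin [7] simulate the greedy algorithm. Si Salem et al. [8], like [1], learn a concave relaxation and round it.

Several of our ingredients have precedents:

- The reduction from rewards to probabilities of intersection is taken from [1].
- Conditioning on a few variables to reduce correlations comes from [9, 10].
- Fixing half of a solution at random and biasing the other half is used in [11] for constraint satisfaction.
- Relaxations with higher-order moments appear in online learning in [12, 13].
- Our cubic certificate is a weighted Bonferroni-type inequality, in the spirit of [14].

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathcal I(E)$ for the indicator of $E$. For $p:[n]\to\mathbb R$ and $Z\subseteq[n]$, let $p(Z)=\sum_{i\in Z}p(i)$. We use three standard results.

**Dependent rounding** [15]. Given $x\in[0,1]^n$ with $\sum_ix_i\le k$, one can sample in polynomial time a set $X$ with $|X|\le k$ such that $\mathbb P(X\cap Z=\emptyset)\le\prod_{i\in Z}(1-x_i)$ for all $Z$.

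**Lower tails** [16]. For independent non-negative variables $\xi_a$ and $x>0$,
$$\mathbb P\Big(\sum_a(\xi_a-\mathbb E\xi_a)\le-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_a\mathbb E\xi_a^2}\Big).$$

**Hedge** [17]. With $M$ experts, gains in $[-G,G]$ and learning rate $G^{-1}\sqrt{2\ln M/T}$, exponential weights has regret at most $G\sqrt{2T\ln M}$.

### 2.2 Problem Setup

Let $1\le k\le n$ and $n\ge3$. On trial $t\in[T]$ the learner selects $X^t\subseteq[n]$ with $|X^t|\le k$. It then sees $r^t\in[0,1]^n$ and earns $\mu^t(X^t)=\max_{i\in X^t}r^t_i$.

PivotHedge has two parameters, an integer $L\ge0$ and a real $R>0$, which must satisfy
$$R^{3^L}\le k\qquad\text{and}\qquad R^{(3^{L+1}-1)/2}\le\frac{k^{L+2}}{n\ln^Ln}.\tag{1}$$
Put $d=2L+1$ and $\alpha=1-1/e+cR/k$, where $c=10^{-11}$. We have not optimised constants.

**Main Theorem.** *PivotHedge takes time $n^{O(d)}$ per trial. For every reward sequence and every $S\subseteq[n]$ with $|S|\le k$,*
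$$\mathbb E\sum_{t=1}^T\mu^t(X^t)\ \ge\ \alpha\sum_{t=1}^T\mu^t(S)-3k^2\sqrt{dT\ln n}.$$

Section 3 defines the algorithm and Section 4 shows that it is well defined. Section 5 proves the theorem, Section 6 chooses the parameters, and Section 7 gives limits on the advantage.

## 3 Algorithms

A *state* is a distribution $y$ on $[n]^d$ that has full support and is invariant under permuting coordinates. PivotHedge maintains a state $y^t$, with $y^1$ uniform.

For a tuple drawn from $y$, let $A$ denote its first $m$ coordinates (the pivots), and let $I,J,K$ denote the coordinates that follow. The value of $m$ will be clear from context. Define
$$p_A(i)=\mathbb P(I=i\mid A).$$
We write $p$ when $m=0$, and $Ai$ for $A$ with $i$ appended. Symmetry of $y$ gives
$$\mathbb E\,p_A=p,\qquad\frac{p_{Ai}(j)}{p_A(j)}=\frac{p_{Aj}(i)}{p_A(i)}.\tag{2}$$

A $k$-set $S$ is represented by $y^S$, the uniform distribution on $S^d$. A *certificate* for $Z\subseteq[n]$ is a function $\phi:[n]^d\to\mathbb R$ such that
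$$\langle y^S,\phi\rangle\ge\mathcal I(S\cap Z\ne\emptyset)\quad\text{for every $k$-set }S.$$
From a state $y$ we construct a random set $X$, without knowing $Z$. Its key property is that every $Z$ has an explicit certificate $\phi_Z$ with
$$\mathbb P(X\cap Z\ne\emptyset)\ge\alpha\langle y,\phi_Z\rangle.\tag{3}$$

If $R<10^9$, the set $X$ consists of $k$ independent draws from $p$. Algorithms 1 and 2, and the lemmas about them, concern the case $R\ge10^9$. In that case $k\ge R$ by (1).

**Algorithm 1: Choosing the number of pivots**

1. If $\mathbb E\min\{1,kp_A(I)\}\ge R/(4k)$ for some $m\le2L$, return this $m$ and call $y$ *concentrated*.
2. Set $(m,\theta,\rho)\leftarrow(0,\ k/(2n),\ 1/R)$.
3. Set $U_A\leftarrow\{i:kp_A(i)\ge\theta\}$ for all $A\in[n]^m$. Set $q\leftarrow\mathbb P(I\in U_A)$ and $B\leftarrow\rho^2k/\ln n$.
4. If $\mathbb P\big(I\in U_A,\ p_{AJ}(I)>Bp_A(I)\big)>q\rho$, update $(m,\theta,\rho)\leftarrow(m+1,B\theta,\rho^2)$ and go to line 3.
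5. If $\mathbb P\big(K\in U_A,\ p_{AIJ}(K)>\rho k\,p_A(K)\big)>q\rho^2$, update $(m,\theta,\rho)\leftarrow(m+2,\rho k\theta,\rho^3)$ and go to line 3.
6. Return the current values and call $y$ *spread*.

Suppose $y$ is spread. A pair $(i,j)$ is *plain at $A$* if:

- **(P1)** $i\in U_A$ and $j\ne i$;
- **(P2)** $p_{Ai}(j)\le Bp_A(j)$;
- **(P3)** the set $\{l\in U_A:p_{Aij}(l)>\rho k\,p_A(l)\}$ has $p_{Aij}$-mass at most $\rho$.

Let $F$ be the event that $I\in U_A$ and $(I,J)$ is not plain at $A$. For $i\in U_A$, split $p_{Ai}=\kappa_{Ai}+\nu_{Ai}$, where $\kappa_{Ai}$ is the part on those $j$ for which $(i,j)$ is plain. Put
$$b_{Ai}=\nu_{Ai}([n]),\qquad\tilde p_{Ai}=\kappa_{Ai}+b_{Ai}\,p_A.$$
For $i\notin U_A$ put $\tilde p_{Ai}=p_A$. Each $\tilde p_{Ai}$ is a probability distribution. Finally, let
$$\bar p_A=\sum_ip_A(i)\tilde p_{Ai},\qquad\tau=\frac{10^{-4}}{\rho k},\qquad\ell=\lfloor k/2\rfloor.$$

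Two vectors $g^+$ and $g^-$ record what each action gains and loses from the use of pivots. If $y$ is concentrated,
$$g^+(i)=\tfrac1{10}\mathbb E\big[p_A(i)\min\{1,kp_A(i)\}\big],\qquad g^-=0.$$
If $y$ is spread,
$$g^+(i)=\tfrac\tau{90}\mathbb P\big(I=i,\ (I,J)\text{ plain}\big),$$
$$g^-(j)=k\tau^2\Big(\mathbb P(F,\ J=j)+\mathbb E\big[p_A(j)\,\mathbb P(F\mid A)\big]\Big).$$
The *surplus* is $s=g^+([n])-10g^-([n])$. Let $\eta=1/200$.

**Algorithm 2: Constructing $X^t$ from $y=y^t$**

1. With probability $1-\eta$, output $k$ independent draws from $p'=p+\eta(sp-g^++10g^-)$ and stop.
2. Otherwise draw the pivots $A$ from $y$.
3. If $y$ is concentrated, output the dependent rounding of $x_i=\min\{1,kp_A(i)\}$.
4. If $y$ is spread, draw $i_1,\dots,i_\ell$ independently from $p_A$ and form
$$\hat p=p_A+\tau\sum_{a=1}^\ell(\tilde p_{Ai_a}-\bar p_A).$$
If $\hat p\ge0$, make $\ell$ further independent draws from $\hat p$. Output the actions drawn in this line.

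**Algorithm 3: Computing $y^{t+1}$**

1. Sort the rewards as $r_{(1)}\ge\dots\ge r_{(n)}$ and put $r_{(n+1)}=0$. Let $Z_j$ consist of the first $j$ actions in this order.
2. Compute the certificates $\phi_{Z_j}$ of Definition 5.1 from $y^t$.
3. Let $G^t$ be $\sum_j(r_{(j)}-r_{(j+1)})\phi_{Z_j}$, averaged over all permutations of its arguments.
4. Obtain $y^{t+1}$ from $y^t$ by a Hedge update with gain vector $G^t$.

Every quantity above is computed by summing over tuples, so a trial takes $n^{O(d)}$ arithmetic operations. Since (3) will hold for every state, polynomially many bits of precision suffice for the weights.

## 4 The Feasibility of $X^t$

**Lemma 4.1.** *If Algorithm 1 passes line 1, it makes fewer than $L$ updates. It ends with $m\le d-3$, $\rho\le1/R$ and $q\ge R\rho/2$.*

*Proof.* The actions with $p(i)<1/(2n)$ have total mass at most $1/2$. So $q\ge R\rho/2$ holds initially. Both updates preserve this inequality. Indeed, by symmetry of $y$, the new value of $q$ exceeds $q\rho$ after line 4 and exceeds $q\rho^2$ after line 5.

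After $l$ updates we have $m\le2l$ and $R^{-3^l}\le\rho\le1/R$. In particular, lines 4 and 5 are well defined while $l<L$.

Each update multiplies $\theta\rho$ by at least $\rho^3k/\ln n$. After $L$ updates, (1) would therefore give $\rho\ge1/k$ and
$$\theta\rho\ge\frac k{2n}\Big(\frac k{\ln n}\Big)^LR^{-(1+3+\dots+3^L)}\ge\frac1{2k}.$$
Then $\mathbb E\min\{1,kp_A(I)\}\ge q\min\{1,\theta\}\ge R/(4k)$ with $m\le2L$. The algorithm would have stopped at line 1. ∎

**Lemma 4.2.** *If $y$ is spread, then $B\ge1/2$ and $\mathbb P(F)\le3q\rho$.*

*Proof.* The test in line 4 failed, so (2) gives
$$\mathbb P(I\in U_A,\ \text{(P2) fails})\le q\rho.$$
Summing (P2) over $j$ gives $\mathbb P(I\in U_A,\ \text{(P2) holds})\le Bq$. Hence $B\ge1-\rho\ge1/2$.

The test in line 5 also failed. By Markov's inequality, (P3) fails with probability at most $q\rho$.

It remains to count diagonal pairs that satisfy (P2). Since $B\le k$ and line 1 was passed,
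$$\mathbb P(J=I,\ \text{(P2) holds})\le\mathbb E\min\{1,Bp_A(I)\}<\frac R{4k}\le\frac{R\rho^2}2\le q\rho.$$
Here we used $\rho^2k\ge B\ge1/2$. Adding the three bounds gives the result. ∎

In the spread case it follows that
$$k\tau^2B=10^{-8}/\ln n,\qquad k\tau^2\le2\cdot10^{-8}.\tag{4}$$

**Lemma 4.3.** *We have $0\le g^\pm\le p$ and $2\cdot10^{-7}R/k\le s\le1$.*

*Proof.* The first claim follows from (2) and (4), and it implies $s\le1$. If $y$ is concentrated, then $s\ge R/(40k)$. If $y$ is spread, Lemmas 4.1 and 4.2 give
$$s=\frac\tau{90}\big(q-\mathbb P(F)\big)-20k\tau^2\mathbb P(F)\ge\tau q\Big(\frac{1-3\rho}{90}-0.006\Big)\ge\frac{\tau q}{250},$$
and $\tau q\ge10^{-4}R/(2k)$. ∎

**Theorem 4.4.** *Algorithm 2 is well defined and always outputs at most $k$ actions. In line 4, given any $A$, the condition $\hat p\ge0$ fails with probability at most $1/k$.*

*Proof.* The vectors $p'$ and $\hat p$ both sum to $1$, and $p'\ge(1-\eta)p$ by Lemma 4.3. The bound on the number of actions is immediate.

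Fix $A$ and $j$, and let $\xi_a=\tilde p_{Ai_a}(j)/p_A(j)$. By (P2) and Lemma 4.2, $0\le\xi_a\le B+1\le3B$. Also $\mathbb E\xi_a\le2$, because $\tilde p_{Ai}\le p_{Ai}+p_A$. Hence $\sum_a\mathbb E\xi_a^2\le3kB$. The lower-tail bound and (4) give
$$\mathbb P(\hat p(j)<0)\le\exp\Big(-\frac1{6k\tau^2B}\Big)\le n^{-2}.$$
Take a union bound over $j$. ∎

## 5 Bounding the Cumulative Profit

Until Section 5.4, fix a state $y$ and a set $Z\subseteq[n]$. Write $h_A=kp_A(Z)$ and $h=kp(Z)$.

### 5.1 Certificates

**Definition 5.1.** For $0\le m<d$, with $A$ of length $m$, let
$$\phi_m=1+\mathcal I(h_A<1)\big(k\,\mathcal I(I\in Z)-1\big).$$
If $y$ is spread, with $A$ of the length returned by Algorithm 1, also let
$$\phi_*=k\,\mathcal I(I\in Z)-k^2\,\mathcal I\big(h_A\le2,\ I,J\in Z,\ (I,J)\text{ plain}\big)\big(2\tau-\tau^2k\,\mathcal I(K\in Z\cap U_A)\big).$$
Let $\phi_Z$ be the function in this list with the least expectation under $y$. Put $\lambda=\langle y,\phi_Z\rangle$, and define the *defect* $D=|h-1|+1-\lambda$.

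The numbers $h_A$, the sets $U_A$ and plainness are all determined by $y$. They stay fixed when these functions are averaged under $y^S$.

**Lemma 5.2.** *Each function in Definition 5.1 is a certificate for $Z$, with absolute value at most $2k^2$.*

*Proof.* The bound on the values is immediate from (4). Let $N=|S\cap Z|$. Under $y^S$ the coordinates are independent, so $\langle y^S,\phi_m\rangle$ is a convex combination of $1$ and $N$. It is therefore at least $\min\{1,N\}$.

For $\phi_*$, condition on $A$. Let $N'=|S\cap Z\cap U_A|$, and let $M$ be the number of plain pairs in $(S\cap Z)^2$. The conditional expectation of $\phi_*$ under $y^S$ is
$$N-\mathcal I(h_A\le2)\,M\,(2\tau-\tau^2N').$$
If $N'=0$, then $M=0$ and this equals $N$. Otherwise $M\le N'(N-1)$ by (P1), and $2\tau-\tau^2N'\le1/N'$. The expression is then at least $1$. ∎

In the spread case define
$$\Pi_A=\mathcal I(h_A\le2)\,k^2\,\mathbb P\big(I,J\in Z,\ (I,J)\text{ plain}\mid A\big).$$

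**Lemma 5.3.** *We have $\lambda\le\min\{1,h\}$. For $A$ of any length less than $d$, we have $\mathbb E|h_A-1|\le2D$. If $y$ is spread, then $\tau\,\mathbb E\Pi_A\le D$.*

*Proof.* We have $\lambda\le\langle y,\phi_m\rangle=\mathbb E\min\{1,h_A\}$. Taking $m=0$ gives the first claim. Since $\mathbb Eh_A=h$,
$$\mathbb E|h_A-1|=h-1+2\big(1-\mathbb E\min\{1,h_A\}\big)\le2D.$$
If $(i,j)$ is plain and $h_A\le2$, then (P3) gives
$$kp_{Aij}(Z\cap U_A)\le\rho k+\rho kh_A\le1/\tau.$$
Averaging $\phi_*$ over $K$ first, we get $\lambda\le\langle y,\phi_*\rangle\le h-\tau\,\mathbb E\Pi_A$. Finally, $h-\lambda\le D$. ∎

### 5.2 The Probability of Intersection

**Lemma 5.4.** *If $0\le u\le x$ and $v\ge0$, then*
$$\min\{1,e^{-x-u+v}\}\le1/e-u/5+v+2|x-1|.$$
*If also $|x-1|\ge1/2$, the right-hand side is at least $1$.*

*Proof.* The function $z\mapsto\min\{1,e^{-z}\}$ is non-increasing and $1$-Lipschitz. With $u'=\min\{u,1\}$, the left-hand side is therefore at most $e^{-1-u'}+v+|x-1|$. By convexity $e^{-1-u'}\le1/e-u'/5$. Also $u'\ge u-|x-1|$, which gives the first claim. For the second, the right-hand side is at least $1/e-1/5+1.8|x-1|$. ∎

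**Theorem 5.5.** *The set $X'$ produced by lines 2–4 of Algorithm 2 satisfies*
$$\mathbb P(X'\cap Z=\emptyset)\le1/e-kg^+(Z)+kg^-(Z)+9D+3/k.$$

*Proof.* Let $\pi_A=\mathbb P(X'\cap Z=\emptyset\mid A)$.

*Concentrated case.* For $w\ge0$ and $x=\min\{1,w\}$ we have $1-x\le e^{-w-wx/2}$. Dependent rounding therefore gives $\pi_A\le e^{-h_A-u_A}$, where
$$u_A=\frac k2\sum_{i\in Z}p_A(i)\min\{1,kp_A(i)\}\le h_A.$$
Since $\mathbb Eu_A/5=kg^+(Z)$, the result follows from Lemmas 5.4 and 5.3.

*Spread case.* First fix $A$ with $1/2\le h_A\le2$. Write $\mathbb E_i$ for expectation over $i\sim p_A$, and put
$$\sigma=\ell/k\in[1/3,1/2],\qquad\psi(i)=h_A-k\tilde p_{Ai}(Z)\le2.$$
Then
$$\ell\hat p(Z)=\sigma h_A-\sigma\tau\sum_a\big(\psi(i_a)-\mathbb E_i\psi\big).$$
When $\hat p\ge0$, the second batch misses $Z$ with probability at most $e^{-\ell\hat p(Z)}$. Theorem 4.4 and the independence of the first batch give
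$$\pi_A\le\frac1k+e^{-\sigma h_A-\ell\sigma\tau\mathbb E_i\psi}\Big(\mathbb E_i\big[\mathcal I(i\notin Z)e^{\sigma\tau\psi(i)}\big]\Big)^\ell.$$
Since $e^x\le1+x+x^2$ for $x\le1$, the inner expectation is at most
$$1-h_A/k+\sigma\tau\,\mathbb E_i\psi-\sigma\tau\,\mathbb E_i[\mathcal I(i\in Z)\psi]+\sigma^2\tau^2\,\mathbb E_i\psi^2.$$
Now apply $1+x\le e^x$. The terms in $\mathbb E_i\psi$ cancel, leaving
$$\pi_A\le\frac1k+\exp\Big(-2\sigma h_A-\sigma^2\tau k\,\mathbb E_i[\mathcal I(i\in Z)\psi]+\sigma^3k\tau^2\,\mathbb E_i\psi^2\Big).\tag{5}$$

We bound the three terms in the exponent. For the first, $2\sigma h_A\ge h_A-2/k$.

For the other two, note that $\psi=0$ outside $U_A$, while for $i\in U_A$,
$$\psi(i)=(1-b_{Ai})h_A-k\kappa_{Ai}(Z)=h_A-h_{Ai}+k\nu_{Ai}(Z)-b_{Ai}h_A.\tag{6}$$
The first expression in (6) gives
$$\sigma^2\tau k\,\mathbb E_i[\mathcal I(i\in Z)\psi]\ge u_A-\tau\Pi_A,$$
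where
$$u_A=\frac{\tau k}{18}\,\mathbb P\big(I\in Z,\ (I,J)\text{ plain}\mid A\big)\le h_A.$$

For the third term, let $i\in U_A$. If $\psi(i)\ge0$, the second expression in (6) gives
$$\psi(i)^2\le2\psi(i)\le2|h_A-h_{Ai}|+2k\nu_{Ai}(Z).$$
If $\psi(i)<0$, we use $k\kappa_{Ai}(Z)\le\min\{2B,h_{Ai}\}$ to get
$$|\psi(i)|\le\min\{2B,|h_A-h_{Ai}|\}+b_{Ai}h_A.$$
Since $B\ge1/2$ and $b_{Ai}h_A\le2$, in either case
$$\psi(i)^2\le4\big(B|h_A-h_{Ai}|+k\nu_{Ai}(Z)+b_{Ai}h_A\big).$$

We have $4\sigma^3\le1$, and $k\tau^2B\le1$ by (4). So the exponent in (5) is at most $-h_A-u_A+v_A$, where
$$v_A=\frac2k+\tau\Pi_A+\mathbb E_i|h_A-h_{Ai}|+k\tau^2\big(k\,\mathbb P(F,\ J\in Z\mid A)+h_A\mathbb P(F\mid A)\big).$$
Lemma 5.4 now gives
$$\pi_A\le1/k+1/e-u_A/5+v_A+2|h_A-1|.$$
By the last sentence of that lemma, this inequality also holds when $h_A\notin[1/2,2]$.

It remains to average over $A$. We have $\mathbb Eu_A/5=kg^+(Z)$, and the last term of $v_A$ has mean $kg^-(Z)$. By Lemma 5.3,
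$$\tau\,\mathbb E\Pi_A\le D,\qquad\mathbb E|h_A-h_{AI}|\le4D,\qquad2\,\mathbb E|h_A-1|\le4D.$$
Adding these bounds completes the proof. ∎

### 5.3 Sharing the Surplus

Theorem 5.5 favours some sets $Z$ over others. The distribution $p'$ in line 1 of Algorithm 2 compensates for this.

**Theorem 5.6.** *Inequality (3) holds for every state $y$ and every $Z$.*

*Proof.* We may assume $\lambda>0$. If $R<10^9$, concavity gives
$$1-(1-h/k)^k\ge\big(1-(1-1/k)^k\big)\min\{1,h\}\ge\Big(1-\frac1e+\frac1{7k}\Big)\lambda\ge\alpha\lambda.$$
So let $R\ge10^9$.

*Case $D>1/2$.* Then $\lambda<3/4$ or $h>5/4$. Since $\lambda\le\min\{1,h\}$, either alternative gives $1-e^{-h}\ge0.7\lambda$. As $p'\ge(1-\eta)p$, line 1 alone gives
$$\mathbb P(X\cap Z\ne\emptyset)\ge(1-\eta)^2(1-e^{-h})\ge0.69\lambda\ge\alpha\lambda.$$

*Case $D\le1/2$.* Then $1/2\le h\le3/2$. We first show that
$$1-e^{-h}\ge(1-1/e)\lambda+D/20.\tag{7}$$
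If $h\le1$, concavity gives $1-e^{-h}\ge1-1/e-0.48(1-h)$. Then (7) follows from $1-h\le1-\lambda$ and $D\le2(1-\lambda)$. If $h\ge1$, it follows from $1-e^{-h}\ge1-1/e+0.22(h-1)$.

By Lemma 4.3, $h+\eta(sh+10kg^-(Z))\le2$. On $[0,2]$ the slope of $e^{-x}$ lies between $-1$ and $-e^{-2}$. Hence $k$ draws from $p'$ miss $Z$ with probability at most
$$e^{-kp'(Z)}\le e^{-h}+\eta kg^+(Z)-e^{-2}\eta\big(s/2+10kg^-(Z)\big).$$
Mix this bound with that of Theorem 5.5, using weights $1-\eta$ and $\eta$. Since $(1-\eta)e^{-2}\ge1/10$, both $g^+(Z)$ and $g^-(Z)$ receive non-positive coefficients. Also $1/e-e^{-h}\le D$. Therefore
$$\mathbb P(X\cap Z=\emptyset)\le e^{-h}+10\eta D+3\eta/k-\eta s/20.$$
Now $10\eta=1/20$, and $3/k\le s/40$ by Lemma 4.3. With (7) we obtain
$$\mathbb P(X\cap Z\ne\emptyset)\ge(1-1/e)\lambda+\eta s/40\ge\alpha\lambda,$$
because $\lambda\le1$ and $\eta s/40\ge cR/k$. ∎

### 5.4 Hedge over Tuples

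*Proof of the Main Theorem.* We may assume $|S|=k$. Each $G^t$ is symmetric, so each $y^t$ is a state. As in [1], every set $X$ satisfies
$$\mu^t(X)=\sum_j(r_{(j)}-r_{(j+1)})\,\mathcal I(X\cap Z_j\ne\emptyset).$$
The coefficients are non-negative and sum to at most $1$. Symmetrising a function does not change its expectation under $y^t$ or $y^S$. Theorem 5.6 and Lemma 5.2 therefore give
$$\mathbb E\mu^t(X^t)\ge\alpha\langle y^t,G^t\rangle,\qquad\langle y^S,G^t\rangle\ge\mu^t(S),\qquad|G^t|\le2k^2.$$
Since $y^S$ is a distribution over the $n^d$ experts, the bound for Hedge gives
$$\sum_t\langle y^t,G^t\rangle\ge\sum_t\langle y^S,G^t\rangle-2k^2\sqrt{2dT\ln n}.$$
Combining these inequalities proves the theorem. ∎

## 6 Special Cases

### 6.1 An Arbitrary Budget

If $k\ge n^{3/5}$, take $L=0$ and $R=k^2/n$. Otherwise take $L=1$ and $R=(k^3/(n\ln n))^{1/4}$. Both choices satisfy (1). So, for every $k$, a polynomial-time learner has discount at least
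$$1-1/e+c\,n^{-2/5}(\ln n)^{-1/4}.$$

### 6.2 Polynomially Many Actions

Let $n\le k^C$ for a fixed integer $C\ge1$. Take $L=C-1$ and $R=(k/\ln^{C-1}n)^{2/(3^C-1)}$. Then (1) holds, and the discount is
$$1-1/e+\tilde\Omega\big(k^{-1+2/(3^C-1)}\big).$$

### 6.3 Offline Maximum Coverage and Facility Location

Suppose we must maximise $f(X)=\sum_u\max_{i\in X}r^u_i$ over $|X|\le k$, for a given list of non-negative vectors $r^u$. Maximum Coverage is the case of $0/1$ vectors. Put $w_u=\max_ir^u_i$ and scale so that $\sum_uw_u=1$. The optimum is then at least $1/n$.

On each trial, draw $u$ with probability $w_u$ and give PivotHedge the vector $r^u/w_u$. Then $\mathbb E\mu^t(X^t)=\mathbb Ef(X^t)$. After polynomially many trials, the best of the sets $X^t$ has expected ratio at least $1-1/e+cR/(2k)$. Both bounds above therefore hold offline, with the advantage halved.

## 7 Limits on the Advantage

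In this section $n=k^2$, where PivotHedge has advantage $\tilde\Omega(k^{-3/4})$. The proofs are in Appendix A.

The guarantee of MaxHedge has the form (3) with $d=1$. Its certificates are the scaled tangent planes of its concave bound on the profit. A standard integrality gap limits every analysis of that form.

**Proposition 7.1.** *Let $d=1$ and let $y$ be uniform. If a random set of at most $k$ actions satisfies (3) for all $Z$, with any choice of certificates, then $\alpha\le1-1/e+O(1/k)$.*

The next bound adapts the construction of [3] to $n=k^2$. It shows that our ratio cannot be derived from submodularity alone.

**Proposition 7.2.** *An algorithm that maximises monotone submodular functions over $k$-sets with polynomially many value queries has ratio at most $1-1/e+O(\ln^2k/k)$.*

The last bound concerns explicit coverage instances. Let $\mathcal Q$ be the law of a $T\times n$ reward matrix with independent Bernoulli$(1/k)$ entries. To sample from $\mathcal P$, first choose a uniform $k$-set $S$. In each row, independently, place exactly one $1$ among the columns of $S$, uniformly at random. Draw the other columns as in $\mathcal Q$. This is a Boolean analogue of the negatively spiked model of [19], and we analyse it by the low-degree method [18].

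**Theorem 7.3.** *Fix $\gamma\in(0,1/2)$ and let $T=\lceil k^{2-\gamma}\rceil$. Under $\mathcal P$, some $k$-set earns $T$. Under $\mathcal Q$, with probability $1-o(1)$, every $k$-set earns at most $\big(1-1/e+o(k^{-1/2+\gamma})\big)T$. Nevertheless, every polynomial $f$ of degree $\Delta=o(k^\gamma)$ in the entries satisfies*
$$|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathcal Q}f}.$$

By Section 6.3, a polynomial-time learner with advantage $k^{-1/2+\gamma}=n^{-1/4+\gamma/2}$ and regret as in the Main Theorem would distinguish $\mathcal P$ from $\mathcal Q$ in polynomial time. The theorem is evidence against such a learner. It does not rule out all polynomial-time algorithms.

## 8 Conclusions and Open Problems

With equal energies and zero costs, the discount of MaxHedge can be raised above the greedy ratio. The advantage exceeds that of greedy by a polynomial factor whenever $n$ is polynomial in $k$. Three questions remain.

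- What is the best advantage in terms of $n$? We attain $\tilde\Omega(n^{-2/5})$, and the low-degree barrier is at $n^{-1/4}$.
- Does the improvement extend to unequal energies and non-zero costs? Section 5.3 moves probability between actions, which would change the expected cost.
- Can it be obtained in the quasi-linear time per trial of MaxHedge?

## A Missing Proofs

**Proof of Proposition 7.1.** Let $|Z|=k$, and let $S$ be uniform among the $k$-sets that meet $Z$ exactly once. Every action lies in $S$ with probability $1/k$, so $y=\mathbb Ey^S$. Thus every certificate for $Z$ has $\langle y,\phi_Z\rangle\ge1$.

On the other hand, a uniform $k$-set $Z$ misses any given set of at most $k$ actions with probability at least $(1-1/(k-1))^k=1/e-O(1/k)$. Average (3) over $Z$. ∎

**Proof of Proposition 7.2.** Let $k$ be large, $r=\lceil\ln^2k\rceil$ and $\zeta=1-1/(k-r)$. Define $\varphi(a)=\zeta^a$ for $a\le r$, and $\varphi(a)=\zeta^r(k-a)/(k-r)$ for $r\le a\le k$. For a uniform $k$-set $S$ put
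$$f_S(X)=\min\big\{1-1/k,\ 1-\varphi(|X\cap S|)\,\zeta^{|X\setminus S|}\big\}.$$
The sequences $\varphi(a)$ and $\zeta^a$ are non-negative, decreasing and convex. So $f_S$ is monotone and submodular, and $f_S(S)=1-1/k$.

Let $f_0(X)=\min\{1-1/k,\ 1-\zeta^{|X|}\}$. Since $\varphi(a)\le\zeta^a$, we have $f_S(X)=f_0(X)$ whenever $|X|\ge k\ln k$ or $|X\cap S|\le r$. For a fixed $X$, both conditions fail with probability at most $(e\ln k/r)^r=k^{-\omega(1)}$.

Take a union bound over the queries and the output of the algorithm when it is run on $f_0$. Its expected value on $f_S$ is then at most $1-\zeta^k+k^{-\omega(1)}=1-1/e+O(r/k)$. ∎

**Proof of Theorem 7.3.** The planted set earns $T$. Under $\mathcal Q$, Hoeffding's inequality and a union bound show that, with probability at least $1-n^{-k}$, every $k$-set has average reward at most
$$1-(1-1/k)^k+\sqrt{k\ln n/T}.$$
This proves the second claim.

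For $H=(H_1,\dots,H_T)$ with each $H_t\subseteq[n]$, let
$$\chi_H=\prod_t\prod_{i\in H_t}\frac{kr^t_i-1}{\sqrt{k-1}}.$$
These functions form an orthonormal basis under $\mathcal Q$. By Cauchy–Schwarz, it suffices to show that $\sum(\mathbb E_{\mathcal P}\chi_H)^2=o(1)$, where the sum is over all $H$ with between $1$ and $\Delta$ non-empty rows.

Given $S$, the rows are independent. The factor of $\chi_H$ from row $t$ has mean
$$\mathcal I(H_t\subseteq S)\,(1-|H_t|)\,\big(-1/\sqrt{k-1}\big)^{|H_t|}.$$
Let $S'$ be an independent copy of $S$ and put $V=|S\cap S'|$. The sum equals $\sum_{j=1}^\Delta\binom Tj\mathbb E[w(V)^j]$, where
$$w(V)=\sum_{a\ge2}\binom Va\frac{(a-1)^2}{(k-1)^a}\le\frac{C_0V^2}{k^2}.$$
Here $C_0$ is an absolute constant, and we used $V\le k$.

Since $n=k^2$, we have $\mathbb E\binom Va\le1/a!$ for all $a$. Hence $\mathbb Ee^V\le e^{e-1}$, and so $\mathbb EV^{2j}\le e^2(2j)!$. The sum is therefore at most
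$$e^2\sum_{j=1}^\Delta\Big(\frac{2C_0Tj}{k^2}\Big)^j=O\Big(\frac{T\Delta}{k^2}\Big)=o(1).\qquad∎$$
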